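\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Optimal Quantized Johnson--Lindenstrauss Transforms\\ in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized Johnson--Lindenstrauss (QJL) transform stores a key $k\in\R^d$ as its norm and $m$ bits, from which the inner product with a query $q$ is estimated without bias. Korakitis and Nakos recently obtained error $\eps\norm q\norm k$ with probability $1-\delta$ in time $O(d\log d)$. They use $O(\eps^{-2}\log(d/\delta)\log(1/\delta))$ bits, or $O(\eps^{-2}\log(d/\delta))$ bits when $m$ is below roughly $\sqrt d$.

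We give two constructions in which the key and the query each distribute their measurements according to their own energy. The first stores signs and matches dense QJL, with $(1+\eta)\pi\eps^{-2}\ln(2/\delta)+O_\eta(1)$ bits for any fixed $\eta>0$. The second stores polar codewords and needs only $(1+\eta)m^*+O_\eta(1)$ bits, where
\[
m^*=\frac d2\log_2\Bigl(1+\frac{\min\{d,\,2\ln(2/\delta)\}}{\eps^2d}\Bigr)\le\frac{\log_2(2/\delta)}{\eps^2}.
\]
We prove that every sketch needs $(1-o(1))m^*$ bits as $\eps,\delta,1/d\to0$.

Both constructions are exactly unbiased and work for all $d,\eps,\delta$. A key or query $x$ is sketched in expected time $O_\eta(\nnz(x)+m)$ and worst-case time $O_\eta(d+m)$, and each estimate takes time $O_\eta(m)$.
\end{abstract}

\section{Introduction}

A transformer keeps the keys of all past tokens in its key--value (KV) cache and compares each new query with every one of them. A vector database does the same with its stored embeddings. In both cases the keys are many and the query is short-lived, so it pays to quantize the keys heavily and to keep the query in floating point.

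The QJL transform \cite{qjl} follows this plan. It stores $\norm k$ and $\sgn(Gk)$ for an $m\times d$ Gaussian matrix $G$, and correlates the signs with $Gq$. The estimate is unbiased, and $m=\pi\eps^{-2}\ln(2/\delta)$ bits suffice, but applying $G$ takes time $O(md)$. Korakitis and Nakos \cite{kn} reduced the time to $O(d\log d)$ with two Gaussian--Hadamard transforms, D-FQJL and P-FQJL. Both use more bits than QJL, and both restrict the range of $m$.

This leaves a basic question: \emph{how many bits does the task require, and how quickly can a sketch of that size be computed?} We determine the number of bits, including its leading constant. We also show that it is attained, within a factor $1+\eta$, in time proportional to the size of the input and the output.

\paragraph{Our contributions.}
We introduce the Energy-allocated Quantized JL transform (EQJL), in a sign-based version S-EQJL and a code-based version C-EQJL. Table~\ref{tab} compares them with earlier work.

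S-EQJL (Theorem~\ref{thm:sign}) removes the extra logarithms and the restrictions on $m$ from both theorems of \cite{kn}. It also replaces the time $O(d\log d)$ by input-sparsity time. The cost per nonzero entry does not depend on $\eps$, $\delta$ or $d$.

C-EQJL (Theorem~\ref{thm:code}) is our main result. It has the same running time and uses about $m^*$ bits, which is fewer than dense QJL by a factor of at least $\pi\ln2\approx2.18$. Theorem~\ref{thm:lower} shows that $m^*$ is asymptotically optimal, even among biased sketches with unlimited running time.

There are three costs. The query sketch is a constant factor longer than $m$, and it is only piecewise linear in $q$. The constants of C-EQJL are polynomial in $1/\eta$ but large, and we make no practical claim for it. Finally, C-EQJL and our $O_\eta(d+m)$ bound on the size of the operator each use a fixed table, obtained by one random choice that then serves all inputs (Section~\ref{sec:space}).

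\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Sketch & Bits $m$ & Time per key or query & Unbiased & Range\\
\midrule
QJL \cite{qjl} & $\pi\eps^{-2}\ln\frac2\delta$ & $O(md)$ & yes & all\\[2pt]
D-FQJL \cite{kn} & $O(\eps^{-2}\log\frac d\delta\log\frac1\delta)$ & $O(d\log d)$ & yes & $m\le d$\\[2pt]
P-FQJL \cite{kn} & $O(\eps^{-2}\log\frac d\delta)$ & $O(d\log d)$ & yes & $m^2\lesssim d/\log\frac d\delta$\\[2pt]
Smola \cite{smola} & $4\eps^{-2}\ln\frac4\delta$ & $O(d\log d+\frac m\eps\log\frac d\delta)$ & no & all\\[2pt]
S-EQJL & $(1+\eta)\pi\eps^{-2}\ln\frac2\delta$ & $O_\eta(\nnz+m)$ & yes & all\\[2pt]
C-EQJL & $(1+\eta)m^*$ & $O_\eta(\nnz+m)$ & yes & all\\
\bottomrule
\end{tabular}
\caption{Guarantees for one key--query pair. In the last two rows the time is in expectation, and an additive $O_\eta(1)$ is omitted from the bits.}
\label{tab}
\end{table}

\subsection{Related Work}

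\paragraph{Fast quantized transforms.}
Smola \cite{smola} analyzes the signs of a fast JL transform, whose estimator has a small bias. Dirksen, Mendelson and Stollenwerk \cite{dms} give fast binary embeddings based on circulant matrices. Unbiased quantizers built from one Hadamard transform, with mean squared error guarantees, appear in \cite{dash,lmw}. All of these spend at least order $d\log d$ time. Sparse linear JL maps of optimal dimension need a number of nonzeros per column that grows with $1/\eps$ and $1/\delta$ \cite{nn}, which motivates our use of a nonlinear query map.

\paragraph{Optimal rates.}
Alon and Klartag \cite{ak} found the order of the number of bits needed for approximate inner products. RaBitQ and its extension \cite{rabitq,exrabitq} attain this order with a dense rotation. The least variance of unbiased compression is studied in \cite{ssr}. For estimating a correlation from unlimited samples with $m$ bits, Hadar et al.\ \cite{hlps} found the optimal risk $(1+o(1))/(2m\ln2)$, and Sahasranand and Tyagi \cite{st} found sharp constants for the related testing problem. These two works anticipate the constant in $m^*$ when $m\ll d$. Their protocols search through exponentially many candidates.

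\paragraph{Techniques we build on.}
Hashing coordinates into buckets goes back to CountSketch \cite{ccf}. Our allocation rule is closest to the coordinated sampling of Daliri et al.\ \cite{dfmsz}, where each vector samples coordinates according to their squares and the estimate uses the common samples. That method stores index--value pairs and bounds the variance. We allocate deterministic numbers of Gaussian measurements, which gives Gaussian tails with no repetition of the sketch.

The Gaussian dither is the one used in \cite{kn}. Rescaling a rotated codeword to remove bias comes from DRIVE \cite{drive} and RaBitQ. Lossy compression by polar codes is due to Korada and Urbanke \cite{ku}, and our estimate of the speed of polarization follows \cite{gx,hau}. Repeatedly coding a residual at low rate is successive refinement, as in \cite{nw}. The space reduction adapts Siegel's hashing \cite{siegel}. Isoperimetry was used for related communication lower bounds in \cite{bcrvw}.

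\section{Preliminaries}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm and $\nnz(x)$ for the number of nonzero entries of $x$. Vectors are given as lists of their nonzero entries. The notation $O_\eta(\cdot)$ hides a factor polynomial in $1/\eta$, and all other implied constants are absolute. Real arithmetic, rounding, elementary functions and drawing a uniform real each have unit cost. To \emph{round randomly} is to move a number to one of its two neighboring grid points so that its mean is preserved.

A random vector $X$ is \emph{$v$-subgaussian} if $\E e^{\ip aX}\le e^{v\norm a^2/2}$ for all $a$. A $v$-subgaussian scalar has mean zero and variance at most $v$, and satisfies $\Prob[|X|>t]\le2e^{-t^2/(2v)}$.

\subsection{Asymmetric Sketches}

An \emph{$m$-bit sketch} draws a random operator independently of the data. A key $k$ is stored as $\norm k$ and a string $\mathcal Q(k)\in\{0,1\}^m$, whose computation may use private coins. A query $q$ is mapped to a list of numbers $\mathcal T(q)$, without knowledge of the key. The estimate $\hat e(q,k)$ is computed from $\mathcal T(q)$, $\mathcal Q(k)$ and $\norm k$. Zero vectors receive the estimate $0$, and we exclude them from now on.

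The sketch is \emph{$(\eps,\delta)$-accurate} if, for all $q$ and $k$,
\[
\Prob\bigl[\,|\hat e(q,k)-\ip qk|>\eps\norm q\norm k\,\bigr]\le\delta .
\]
It has \emph{noise level $v$} if $\hat e(q,k)-\ip qk$ is $v\norm q^2\norm k^2$-subgaussian for all $q$ and $k$. Such a sketch is exactly unbiased, and it is $(\eps,\delta)$-accurate whenever $v\le\eps^2/(2\ln(2/\delta))$.

We say that a sketch \emph{runs in input-sparsity time} if both of the following hold.
\begin{itemize}
\item Each of $\mathcal Q(x)$ and $\mathcal T(x)$ is computed in expected time $O_\eta(\nnz(x)+m)$, and always in time $O_\eta(d+m)$.
\item The list $\mathcal T(q)$ has $O_\eta(m)$ entries, and each estimate takes time $O_\eta(m)$.
\end{itemize}

\section{Energy-Allocated Quantized Johnson--Lindenstrauss Transforms}

We begin with the allocation scheme common to both constructions. We then combine it with two quantizers, state the lower bound, and discuss space. All proofs are in Appendix~\ref{app:proofs}.

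\subsection{A Shared Bucketed Gaussian Sketch}

The basic unit is one quantized Gaussian measurement of a short vector.

\begin{definition}[Round]
Let $n,b$ be positive integers and $0<r\le b$. An \emph{$(n,b,r)$-round} is a rule with the following property. For any $L$, let $G$ be an $n\times L$ standard Gaussian matrix, and let $x\in\R^L$ satisfy $0<\norm x\le r$. From $Gx$, $\norm x$ and private coins, the rule produces $b$ bits that determine a vector $w\in\R^n$, and $G^\top w-x$ is $1$-subgaussian.
\end{definition}

Thus $\ip{Gq}w$ estimates $\ip qx$ with unit noise. The ratio $b/r^2$ is the number of bits spent per unit of energy $\norm x^2$.

\paragraph{First approach.}
Split the coordinates into $J$ buckets of equal size, with $J$ proportional to $m$, and spend a constant number of rounds on each bucket. The total time is $O(d)$. However, the example $q=k=e_1$ of \cite{kn} defeats this scheme. Only a constant number of rounds see the key, so the error does not decrease with $m$.

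\paragraph{Second approach.}
Let the key give each bucket a number of rounds proportional to its energy there. Every round still touches $d/J$ coordinates, so the time remains $O(d)$. The difficulty is now on the query side, because one query sketch must serve keys with many different allocations.

We let the query allocate in the same way, by its \emph{own} energy and with a larger budget. In each bucket we use only the rounds that both sides have computed. Rounds of the key are discarded only in buckets where the query is light, and there the extra noise matters little.

\begin{definition}[EQJL estimator]\label{def:eqjl}
Fix an $(n,b,r)$-round, an integer $R\ge1$ and $0<\beta\le1/2$. Put $J=\min\{d,\lceil\beta R\rceil\}$ and $L=\lceil d/J\rceil$. Pad vectors with zeros to length $JL$, and split the coordinates into $J$ buckets of size $L$ by a uniformly random permutation. Write $y^{(i)}$ for the restriction of $y$ to bucket $i$. Draw independent $n\times L$ standard Gaussian matrices $G_{ij}$ for $i\le J$ and $j\le\lceil R/\beta\rceil$. Set
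\[
x=r\sqrt R\,\frac k{\norm k},\qquad
t_i=\Bigl\lceil R\,\frac{\norm{k^{(i)}}^2}{\norm k^2}\Bigr\rceil,\qquad
s_i=\Bigl\lceil\frac R\beta\,\frac{\norm{q^{(i)}}^2}{\norm q^2}\Bigr\rceil,\qquad
u_i=\min\{s_i,t_i\}.
\]
The code $\mathcal Q(k)$ contains the numbers $t_i$ and, for each $j\le t_i$, the output $w_{ij}$ of the round applied to $x^{(i)}/\sqrt{t_i}$ with matrix $G_{ij}$ and fresh coins. The sketch $\mathcal T(q)$ contains the numbers $s_i$ and the vectors $G_{ij}q^{(i)}$ for $j\le s_i$. The estimator is
\begin{equation}\label{eq:est}
\hat e(q,k)=\frac{\norm k}{r\sqrt R}\sum_{i:\,u_i>0}\frac{\sqrt{t_i}}{u_i}\sum_{j=1}^{u_i}\ip{G_{ij}q^{(i)}}{w_{ij}} .
\end{equation}
\end{definition}

\begin{lemma}[Energy allocation]\label{lem:alloc}
The EQJL sketch has the following properties.
\begin{enumerate}
\item[(a)] It has noise level $(1+2\beta)/(r^2R)$.
\item[(b)] The code always fits in $bR+O(b(\beta R+1)\log(1/\beta))$ bits, and $\mathcal T(q)$ has $O(nR/\beta)$ entries.
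\item[(c)] Sketching a key or query $y$ takes expected time $O(n\beta^{-2}(\nnz(y)+R))$ and worst-case time $O(n\beta^{-2}(d+R))$, plus $O(R)$ encodings of a round for a key. An estimate takes time $O(nR)$ plus $O(R)$ decodings.
\end{enumerate}
\end{lemma}

Part (a) holds for every permutation. No vector has to be flat, so there is no flattening event whose probability would bring in a factor $\log(d/\delta)$.

\subsection{S-EQJL: Sign-Based Energy-Allocated Quantized JL}

The simplest round is one dithered sign. Here the dither fills the gap between $\norm x$ and $r$, so the decoder does not need the norm of the bucket.

\begin{lemma}[Sign round]\label{lem:sign}
Let $r=\sqrt{2/\pi}$, and let $\xi\sim\mathcal N(0,1)$ be a private coin. Then $w=\sgn\bigl(Gx+\xi\sqrt{r^2-\norm x^2}\bigr)$ is a $(1,1,r)$-round.
\end{lemma}

S-EQJL is Definition~\ref{def:eqjl} with this round.

\begin{theorem}[S-EQJL distortion]\label{thm:sign}
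For every $d\ge1$, $v>0$ and $0<\eta\le1/2$, S-EQJL achieves noise level $v$ with $m=(1+\eta)\pi/(2v)+O(\log(1/\eta))$ bits and runs in input-sparsity time. In particular, for all $0<\eps,\delta<1$ it is unbiased and $(\eps,\delta)$-accurate with
\[
m=(1+\eta)\frac{\pi}{\eps^2}\ln\frac2\delta+O\Bigl(\log\frac1\eta\Bigr).
\]
\end{theorem}

Dense QJL does no better. For orthogonal unit vectors its error is exactly $\mathcal N(0,\pi/(2m))$.

\subsection{C-EQJL: Code-Based Energy-Allocated Quantized JL}

A sign costs $\pi/2$ bits per unit of energy. To lower this to $1/(2\ln2)$, we quantize $n$ measurements jointly, using a nearly optimal covering of the sphere that can be searched efficiently. The length $n$ depends only on $\eta$.

\begin{lemma}[Efficient covering]\label{lem:cover}
Let $0<\beta\le1/100$ and $\rho=\beta(1-7\beta)$. There are a power of two $n$ with $\beta^{-6}\le n\le\beta^{-O(1)}$, an integer $b_0\le(1+O(\beta))n\rho^2/(2\ln2)$, and a table of size $n^{O(1)}$ with the following property. Every $u\in S^{n-1}$ can be encoded in $b_0$ bits that determine a unit vector $y(u)$ with $\ip u{y(u)}\ge\rho$. Given the table, encoding and decoding are deterministic and take time $n^{O(1)}$.
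\end{lemma}

\begin{lemma}[Coded round]\label{lem:coded}
With $\beta$ and $n$ as above, there is an $(n,b,r)$-round with $b\le n^{O(1)}$ and $b/r^2\le(1+O(\beta))/(2\ln2)$. It is encoded and decoded in time $n^{O(1)}$.
\end{lemma}

When $1/v\le\beta d$, C-EQJL is Definition~\ref{def:eqjl} with this round. When $1/v>\beta d$, the code has $\Omega(\beta d)$ bits, so there is no need to shorten the query. We then take $\mathcal T(q)=q$ and $\hat e(q,k)=\ip q{\hat k}$, where $\hat k$ comes from the same covering applied to randomly rotated blocks of the key.

\begin{lemma}[Dense regime]\label{lem:dense}
Let $\beta$ and $n$ be as above, and suppose $1/v>\beta d$. Using $\lfloor d/n\rfloor$ shared random $n\times n$ orthogonal matrices, the direction of a key can be encoded in
\[
m=(1+O(\beta))\frac d2\log_2\Bigl(1+\frac1{dv}\Bigr)+O(n/\beta)
\]
bits. The decoded vector $\hat k$ always satisfies $\norm{\hat k-k}^2\le dv\norm k^2$, and $\hat k-k$ is $v\norm k^2$-subgaussian. Encoding and decoding take time $n^{O(1)}m$.
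\end{lemma}

\begin{theorem}[C-EQJL distortion]\label{thm:code}
There is an absolute constant $C$ such that, for every $d\ge1$, $v>0$ and $0<\eta\le1/2$, C-EQJL achieves noise level $v$ with
\[
m=\Bigl\lceil(1+\eta)\,\frac d2\log_2\Bigl(1+\frac1{dv}\Bigr)+\eta^{-C}\Bigr\rceil
\]
bits and runs in input-sparsity time. For all $0<\eps,\delta<1$, the choice $v=\eps^2/\min\{d,2\ln(2/\delta)\}$ gives an unbiased, $(\eps,\delta)$-accurate sketch with $m=\lceil(1+\eta)m^*+\eta^{-C}\rceil$.
\end{theorem}

\subsection{A Matching Lower Bound}

Two keys with the same code receive the same answer on every query. If they are far apart, a noticeable fraction of suitably chosen queries is answered wrongly for one of them. The well-served keys with a given code therefore form a set of small diameter, and the isodiametric inequality bounds its measure.

\begin{theorem}[Optimality]\label{thm:lower}
Let $0<\eps,\delta<1$. Suppose that $\ell:=\min\{\ln(1/\delta),(d-2)/2\}\ge13$, and put $s=\ell-2\ln\ell-7$. Every $(\eps,\delta)$-accurate $m$-bit sketch satisfies
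\[
m\ge\frac{d-1}2\log_2\Bigl(1+\frac{1-\eps^2}{\eps^2}\cdot\frac{2s}{d+2s}\Bigr).
\]
Consequently, the least possible number of bits is $(1+o(1))m^*$ as $\max\{\eps,\delta,1/d\}\to0$. No relation among the three parameters is assumed.
\end{theorem}

\subsection{Space Complexity}\label{sec:space}

Definition~\ref{def:eqjl} contains as many Gaussians as a dense sketch, although each vector reads few of them. The analysis needs independence only among the matrices read by a single key. These form a union of prefixes, and there are few such patterns. This lets us generate all the matrices from a small pool, at constant cost per entry.

\begin{proposition}[Linear space]\label{prop:space}
Theorems~\ref{thm:sign} and~\ref{thm:code} hold with an operator that occupies $O_\eta(d+m)$ numbers.
\end{proposition}

This matches the space of \cite{kn}. The proposition uses a fixed table of pointers into the pool. A uniformly random table works for all inputs at once with probability at least $1-10^{-4}R^{-8}$, but we do not know how to certify one efficiently. It is not needed if all the $G_{ij}$ are stored. The table of Lemma~\ref{lem:cover} depends only on $\eta$, and it can be found and verified in expected time depending only on $\eta$.

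\section{The main application: KV-Cache compression}

Given keys $k_1,\dots,k_N$ and a query $q$, the attention scores $p_1,\dots,p_N$ are the softmax of the numbers $\ip q{k_j}/\sqrt d$. We draw one operator and store $(\mathcal Q(k_j),\norm{k_j})$ as each key arrives. The approximate scores $\hat p_j$ use $\hat e(q,k_j)$ in place of $\ip q{k_j}$.

\begin{theorem}[C-EQJL key-cache distortion]\label{thm:cache}
Fix $q,k_1,\dots,k_N$ of norm at most $\nu$, and let $0<\eps,\delta<1$ and $0<\eta\le1/2$. With
\[
m=\Bigl\lceil(1+\eta)\frac d2\log_2\Bigl(1+\frac{32\nu^4\ln(2N/\delta)}{\eps^2d^2}\Bigr)+\eta^{-C}\Bigr\rceil
\]
bits per key, with probability at least $1-\delta$ we have $|\hat p_j-p_j|\le\eps p_j$ for all $j$. Each key is encoded in time $O_\eta(d+m)$, and all scores of a query are computed in time $O_\eta(d+Nm)$.
\end{theorem}

The main term is at most $16(1+\eta)\nu^4\log_2(2N/\delta)/(\eps^2d)$. This saves a factor $\log(dN/\delta)$ over the D-FQJL bound of \cite{kn}, without the upper limit on $m$ required by P-FQJL.

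\section{Connection to TurboQuant}

TurboQuant \cite{turbo} applies a scalar quantizer and then encodes the residual with QJL. S-EQJL can replace this second stage with essentially the same worst-case guarantee, in linear time.

C-EQJL can replace both stages. Suppose there are $B$ bits per coordinate, where $B$ is any real number with $Bd\ge2\eta^{-C-2}$. Theorem~\ref{thm:code} then gives noise level
\[
v=\frac1{d\,(4^{(1-\eta)B}-1)} .
\]
For $B=1,2,3$ and small $\eta$, this is close to $0.33/d$, $0.067/d$ and $0.016/d$. The inner-product variances of TurboQuant are about $1.57/d$, $0.56/d$ and $0.18/d$. This comparison is asymptotic in $d$.

\section{Conclusion}

Asymmetric inner-product estimation requires $(1+o(1))m^*$ bits. This number can be approached in input-sparsity time, with exact unbiasedness and at every failure probability. It remains open to make the pointer table explicit and to obtain practical constants for the coded round.

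\appendix

\section{Toolkit}

Subgaussian parameters add over independent sums. We also use the following known results.

\begin{fact}[Subgaussian variables]\label{f:sub}
\leavevmode
\begin{enumerate}
\item[(i)] A centered variable with values in an interval of length $a$ is $a^2/4$-subgaussian.
\item[(ii)] If $z$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $f(z)-\E f(z)$ is $1$-subgaussian.
\item[(iii)] A uniform unit vector in $\R^p$ is $1/p$-subgaussian.
\end{enumerate}
\end{fact}
Parts (i) and (ii) are Lemma 2.2 and Theorem 5.5 of \cite{blm}. For (iii), a coordinate is symmetric and its $2j$-th moment is $(2j-1)!!/(p(p+2)\cdots(p+2j-2))\le(2j-1)!!/p^j$.

\begin{fact}[Integer codes \cite{elias}]
The positive integers have prefix-free codes, computable in time linear in their length, that give $a$ at most $2\log_2a+1$ bits (the gamma code) or at most $\log_2a+2\log_2(1+\log_2a)+1$ bits (the delta code).
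\end{fact}

For a channel $W$ with binary input and finite output, let $I(W)$ be its mutual information in bits under a uniform input. Let $B(W)=\sum_o\sqrt{W(o|0)W(o|1)}$.

\begin{fact}[Polar transform \cite{arikan,ku}]\label{f:polar}
Let $W$ be symmetric. Then $1-B(W)\le I(W)\le\sqrt{1-B(W)^2}$. There are symmetric channels $W^+$ and $W^-$ with $I(W^+)+I(W^-)=2I(W)$ and, writing $B=B(W)$,
\[
B(W^+)=B^2,\qquad B\sqrt{2-B^2}\le B(W^-)\le2B-B^2 .
\]
For $n=2^h$ there is a linear bijection $X\mapsto U$ of $\mathbb F_2^n$ with the following property. Send a uniform $X$ through $n$ independent copies of $W$, and let $W_i$ be the channel from $U_i$ to the $n$ outputs and $U_1,\dots,U_{i-1}$. Then $W_1,\dots,W_n$ are equivalent to the $2^h$ channels obtained from $W$ by $h$ operations $\pm$. The bijection, its inverse and the posterior probabilities in each $W_i$ are computable in time $O(n\log n)$.
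\end{fact}

Let $\sigma$ be the uniform probability measure on $S^{d-1}$.

\begin{fact}[Schmidt's isodiametric inequality; see \cite{bs}]\label{f:iso}
A measurable subset of $S^{d-1}$ of angular diameter at most $2\theta<\pi$ has measure at most that of a cap of angular radius $\theta$.
\end{fact}
This cap has measure at most $\frac12\sin^{d-1}\theta$. Indeed, its measure is proportional to $\int_0^{\sin\theta}t^{d-2}(1-t^2)^{-1/2}\,dt$, and the substitution $t=t'\sin\theta$ compares it with a hemisphere.

\section{Detailed Proofs of S-EQJL and C-EQJL}\label{app:proofs}

\subsection{The Shared Sketch}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
We use $J\le R$, $J\le\beta R+1$, $L\le2d/J$ and $\sum_it_i\le R+J\le2R$.

\paragraph{Step 1: Noise level.}
Condition on the permutation, which fixes all $s_i$ and $t_i$. If $u_i=0$, then $q^{(i)}=0$ or $k^{(i)}=0$, so bucket $i$ contributes nothing to $\ip qk$. Otherwise $0<\norm{x^{(i)}}/\sqrt{t_i}\le r$, so the round applies. The variables
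\[
X_{ij}=\ip{G_{ij}q^{(i)}}{w_{ij}}-\frac{\ip{q^{(i)}}{x^{(i)}}}{\sqrt{t_i}}\qquad(j\le u_i)
\]
are independent, and $X_{ij}$ is $\norm{q^{(i)}}^2$-subgaussian. By \eqref{eq:est},
\[
\hat e(q,k)-\ip qk=\frac{\norm k}{r\sqrt R}\sum_{i:\,u_i>0}\frac{\sqrt{t_i}}{u_i}\sum_{j\le u_i}X_{ij}.
\]
Now $t_i/u_i\le1+t_i/s_i$ and $\norm{q^{(i)}}^2/s_i\le\beta\norm q^2/R$. Hence the double sum is subgaussian with parameter
\begin{equation}\label{eq:key}
\sum_{i:\,u_i>0}\frac{t_i}{u_i}\norm{q^{(i)}}^2
\le\norm q^2+\frac{\beta\norm q^2}R\sum_it_i\le(1+2\beta)\norm q^2 .
\end{equation}
This proves (a).

\paragraph{Step 2: Lengths.}
The rounds take at most $b(R+J)$ bits. Store each $t_i+1$ by its gamma code. Since $\log_2a\le\log_2(1/\beta)+\beta a$ for all $a>0$, these codes take at most
\[
J\bigl(1+2\log_2(1/\beta)\bigr)+2\beta(R+2J)=O\bigl((\beta R+1)\log(1/\beta)\bigr)
\]
bits. Shorter codes are padded with zeros. The bound on $\mathcal T(q)$ follows from $\sum_is_i\le R/\beta+J$.

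\paragraph{Step 3: Time.}
Grouping the nonzero entries of $y$ by bucket takes time $O(\nnz(y)+J)$. Let $M=R$ for a key and $M=R/\beta$ for a query. The matrix products take time $O(nA)$, where
\[
A=\sum_i\bigl\lceil M\norm{y^{(i)}}^2/\norm y^2\bigr\rceil\nnz(y^{(i)}).
\]
We always have $A\le(M+J)L\le4Md/J$. Two given coordinates share a bucket with probability at most $1/J$. So the bucket of a given coordinate contains at most $1+\nnz(y)/J$ nonzero entries in expectation, and
\[
\E A\le\nnz(y)+M\bigl(1+\nnz(y)/J\bigr).
\]
For $a\le d$, the choice of $J$ gives $Ma/J\le\max\{R/\beta,a/\beta^2\}$. Taking $a=d$ and $a=\nnz(y)$ proves the two time bounds. Finally, \eqref{eq:est} has at most $2R$ terms.
\end{proof}

\subsection{S-EQJL: Sign-Based Energy-Allocated Quantized JL}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $g\in\R^{L+1}$ be the row $G$ followed by $\xi$, and let $u=(x,\sqrt{r^2-\norm x^2})/r$, a unit vector. Write $g=zu+g_\perp$ with $z=\ip gu$. Then $w=\sgn z$, and
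\[
wg-ru=(|z|-r)u+wg_\perp .
\]
Since $\E|z|=r$, the coefficient $|z|-r$ is $1$-subgaussian by Fact~\ref{f:sub}(ii). The vector $wg_\perp$ is standard Gaussian on $u^\perp$ and independent of $z$. Hence $wg-ru$ is $1$-subgaussian. Its first $L$ coordinates are $G^\top w-x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
For any round, take $R=\lceil(1+2\beta)/(r^2v)\rceil$. Lemma~\ref{lem:alloc} gives noise level $v$ with a code of at most
\begin{equation}\label{eq:bits}
\bigl(1+O(\beta\log(1/\beta))\bigr)\frac b{r^2v}+O(b\log(1/\beta))
\end{equation}
bits. For the sign round, $b=1$ and $b/r^2=\pi/2$. Choose $\beta=c\eta/\log_2(1/\eta)$ for a small absolute constant $c>0$. This gives the stated $m$. Since $R=O(m)$, the time bounds follow from Lemma~\ref{lem:alloc}. For the last claim, set $v=\eps^2/(2\ln(2/\delta))$.
\end{proof}

\subsection{C-EQJL: Code-Based Energy-Allocated Quantized JL}

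\subsubsection{The covering}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first build a code for a Gaussian input and then make it work for every input.

\paragraph{Step 1: A test channel.}
Let $\psi(z)=\sgn(z)\min\{\beta\lfloor|z|/\beta\rfloor,1/(2\beta)\}$. This function is odd and takes finitely many values. It satisfies $|\psi(z)|\le|z|$ and $|z-\psi(z)|\le\beta+2\beta z^2$.

Draw $Z\sim\mathcal N(0,1)$ and then $Y\in\{\pm1\}$ with $\E[Y\mid Z]=\beta\psi(Z)$. Then $Y$ is uniform, and the channel $W$ from $Y$ to $\psi(Z)$ is symmetric. A sign of mean $a$ has relative entropy $\sum_{j\ge1}a^{2j}/(2j(2j-1))\le a^2/2+a^4$ nats from a uniform sign. Using $\E Z^4=3$ and $\E|Z|+2\E|Z|^3<4$, we get
\begin{equation}\label{eq:test}
I(W)\le\frac{\beta^2(1+6\beta^2)}{2\ln2},\qquad
\E[YZ]=\beta\,\E[Z\psi(Z)]\ge\beta(1-4\beta).
\end{equation}

\paragraph{Step 2: Polarization.}
Let $n=2^h$, with $h$ even and larger than an absolute constant. Put $K=\{i:I(W_i)>n^{-2}\}$. We claim that, for an absolute constant $c\in(0,1)$,
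\begin{equation}\label{eq:K}
|K|\le nI(W)+O(n^{1-c}).
\end{equation}
Apply $h$ independent uniform operations $\pm$ to $W$. Let $B_t$ and $I_t$ be the parameters after $t$ steps, and let $V_t=1-B_t^2$. By Fact~\ref{f:polar}, neither $B_t$ nor $V_t$ more than doubles in one step, and $V_{t+1}\le V_t^2$ in a minus step.

Let $\phi(B)=\sqrt{B(1-B^2)}$. A plus step multiplies $\phi$ by $\sqrt{B(1+B^2)}$, and a minus step multiplies it by at most $\sqrt{(2-B)(1-B^2)}$. The squares of these factors sum to $2-2B^2(1-B)$, so their average is less than $1$ for $0<B<1$. At both endpoints the average is $1/\sqrt2$. By compactness it is at most an absolute constant $\lambda<1$. Thus $\E\phi(B_t)\le\lambda^t$.

By the Markov and Hoeffding inequalities, the following two events hold together with probability $1-O(\lambda^{h/4})-e^{-h/16}$: we have $\phi(B_t)\le\lambda^{h/4}$ for all $h/2\le t\le h$, and at least $h/8$ of the last $h/2$ steps are minus steps. Suppose they hold. Since $\max\{B_t,V_t\}\ge1/2$,
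\[
\min\{B_t,V_t\}\le\tau:=2\lambda^{h/2}\le2^{-40}\qquad(h/2\le t\le h).
\]
Because neither quantity more than doubles, the same one is at most $\tau$ throughout this range. If it is $V_t$, then $V_h\le2^h\tau^{h/8}\le16^{-h}$, so $I_h\le n^{-2}$. If it is $B_t$, then $I_h\ge1-\tau$. Since $\E I_h=I(W)$, the latter has probability at most $I(W)/(1-\tau)$. This proves \eqref{eq:K}.

\paragraph{Step 3: Encoding a Gaussian vector.}
Let $\mathbf Y$ and $\mathbf Z$ consist of $n$ independent copies of $(Y,Z)$. Identify signs with bits, let $U$ be the polar transform of $\mathbf Y$, and let $P$ be the law of $(\mathbf Z,U)$.

Given $\mathbf Z$, the encoder generates $U_1,\dots,U_n$ in order. For $i\in K$ it samples $U_i$ from its conditional law under $P$, which depends on $\mathbf Z$ only through the values $\psi(Z_j)$. For $i\notin K$ it uses a uniform bit known to the decoder. Let $Q$ be the resulting law, and recover $\mathbf Y$ from $U$ by the inverse transform. By the chain rule,
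\[
D(P\,\|\,Q)=\sum_{i\notin K}I(W_i)\le1/n\quad\text{bits}.
\]
Take $n\ge\beta^{-6}$. By \eqref{eq:test} and Chebyshev's inequality, with $P$-probability at least $1-2\beta^2$ we have $\ip{\mathbf Y}{\mathbf Z}\ge n\beta(1-5\beta)$ and $\norm{\mathbf Z}\le(1+\beta)\sqrt n$. Pinsker's inequality now gives
\begin{equation}\label{eq:half}
Q\bigl[\ip{\mathbf Y/\sqrt n}{\mathbf Z/\norm{\mathbf Z}}\ge\beta(1-6\beta)\bigr]\ge\tfrac12 .
\end{equation}

\paragraph{Step 4: Encoding every vector.}
A \emph{seed} consists of a Haar orthogonal matrix $O$, an independent copy $\chi$ of $\norm{\mathbf Z}$, and all the coins of Step 3. For a fixed unit vector $u'$, the vector $\chi Ou'$ is standard Gaussian. Encode it, and output $y=O^\top\mathbf Y/\sqrt n$. By \eqref{eq:half}, $\ip{u'}y\ge\beta(1-6\beta)$ with probability at least $1/2$ over the seed.

Given $u\in S^{n-1}$, round each coordinate to the nearest multiple of $1/n$ and normalize. The result $u'$ satisfies $\norm{u-u'}\le n^{-1/2}\le\beta^2$, and it takes at most $(2n+1)^n$ values. Draw $n^2$ independent seeds. Except with probability $(2n+1)^n2^{-n^2}<2^{-n}$, every $u'$ has a successful seed. The table consists of $K$ and one list of seeds with this property.

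The encoder tries all the seeds. It outputs the index of a successful one and the bits $U_i$ for $i\in K$. Then $\ip uy\ge\beta(1-7\beta)=\rho$, and $b_0=|K|+2\log_2n$. Choose $n\le\beta^{-O(1)}$ large enough that also $n^{-c}\le\beta^3$. Then \eqref{eq:test} and \eqref{eq:K} give the stated bound on $b_0$.
\end{proof}

\subsubsection{Unbiasedness and concentration of the coded round}

\begin{proof}[Proof of Lemma~\ref{lem:coded}]
Let $\mu$ be the mean norm of a standard Gaussian vector in $\R^n$. Fact~\ref{f:sub}(ii) gives $n-1\le\mu^2\le n$. Put $r=(1-\beta)\rho\mu$. For $0<\norm x\le r$, define
\[
z=\frac{Gx}{\norm x},\qquad y=y\Bigl(\frac z{\norm z}\Bigr),\qquad
\gamma=\frac{\ip yz}{\norm z}\in[\rho,1],\qquad
\alpha=\frac{\norm x}{\mu\gamma}\le1-\beta .
\]
Round $\alpha$ randomly to a multiple $\tilde\alpha$ of $1/n$, so that $\tilde\alpha\le1-\beta/2$, and set $w=\tilde\alpha y$. This fits in $b=\max\{b_0+\log_2n,\lceil r\rceil\}$ bits. Since $n\ge\beta^{-6}$, we have $b/r^2\le(1+O(\beta))/(2\ln2)$.

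Let $u=x/\norm x$ and write $G=zu^\top+G_\perp$. Then
\[
G^\top w=\tilde\alpha\gamma\norm z\,u+\tilde\alpha\,G_\perp^\top y .
\]
Condition on $z/\norm z$ and $\tilde\alpha$. These are independent of $\norm z$ and $G_\perp$, and $G_\perp^\top y$ is standard Gaussian on $u^\perp$. For $a\in\R^L$ with $a_1=\ip au$, Fact~\ref{f:sub}(ii) therefore gives
\[
\E\bigl[e^{\ip a{G^\top w}}\bigm|z/\norm z,\tilde\alpha\bigr]
\le\exp\Bigl(a_1\tilde\alpha\gamma\mu+\tfrac12(1-\beta/2)^2\norm a^2\Bigr).
\]
Given $z/\norm z$, the variable $\tilde\alpha\gamma\mu$ has mean $\norm x$ and lies in an interval of length at most $n^{-1/2}$. By Fact~\ref{f:sub}(i), $G^\top w-x$ is subgaussian with parameter $(1-\beta/2)^2+1/(4n)\le1$.
\end{proof}

\subsubsection{The dense regime}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Rescale the key to a vector $x$ with $\norm x^2=(1+\beta)/v$. It suffices to produce $\hat x$ such that $\hat x-x$ is $(1+\beta)$-subgaussian and $\norm{\hat x-x}^2\le(1+\beta)d$. Split the coordinates into $\lfloor d/n\rfloor$ blocks of length $n$ and fewer than $n$ leftover coordinates. Round the leftover coordinates randomly and independently to integers.

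\paragraph{Step 1: Encoding a block.}
For a block $x_B$, let $T=\lceil\rho^{-2}\ln(1+\norm{x_B}^2/n)\rceil$. The value $T=0$ signals a zero block, which is decoded exactly. Otherwise let $O$ be the Haar matrix of the block, and put $u=Ox_B/\norm{x_B}$ and $\kappa=\sqrt{1-\rho^2}$. Define
\[
e_0=u,\qquad e_j=e_{j-1}-\rho\kappa^{j-1}y_j,\qquad y_j=y\bigl(e_{j-1}/\norm{e_{j-1}}\bigr)\qquad(1\le j\le T),
\]
where $y_j$ is a fixed codeword if $e_{j-1}=0$.

We claim that $\norm{e_j}\le\kappa^j$. If $\norm{e_{j-1}}=a\kappa^{j-1}$ with $a\in[0,1]$, then $\norm{e_j}^2\le\kappa^{2j-2}(a^2-2\rho^2a+\rho^2)$. The last factor is convex in $a$ and at most $\kappa^2$ at both endpoints, so the claim follows by induction.

From $y_1,\dots,y_T$ the decoder recovers $p=u-e_T$. Since $\norm{u-p}\le\kappa^T<1$, the angle $\Theta$ between $u$ and $p$ is acute, and $\sin^2\Theta\le\kappa^{2T}\le n/(n+\norm{x_B}^2)$. Equivalently,
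\[
\norm{x_B}\tan\Theta\le\sqrt n,\qquad \alpha:=\norm{x_B}/\cos\Theta\le\sqrt{n+\norm{x_B}^2}.
\]
Round $\alpha$ randomly to an integer $\tilde\alpha$, and set $\hat x_B=\tilde\alpha\,O^\top p/\norm p$.

\paragraph{Step 2: The error.}
The component of $\hat x_B-x_B$ along $x_B$ is $(\tilde\alpha-\alpha)\cos\Theta$. Given $u$, it is $1/4$-subgaussian. The orthogonal component has length $\tilde\alpha\sin\Theta\le\sqrt n+1$. Given $u$ and $\tilde\alpha$, its direction is uniform in $x_B^\perp$, because $O$ is Haar and $p$ depends only on $u$. By Fact~\ref{f:sub}(iii), $\hat x_B-x_B$ is subgaussian with parameter $(\sqrt n+1)^2/(n-1)\le1+\beta$. Also,
\[
\norm{\hat x_B-x_B}\le\norm{x_B}\tan\Theta+|\tilde\alpha-\alpha|\le\sqrt n+1\le\sqrt{(1+\beta)n}.
\]
The errors of different blocks and leftover coordinates are independent and have disjoint supports. Both required properties of $\hat x$ follow.

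\paragraph{Step 3: Bits and time.}
Put $H_B=\frac n2\log_2(1+\norm{x_B}^2/n)$. The codewords take $Tb_0\le(1+O(\beta))H_B+b_0$ bits. The gamma codes of $T+1$ and $\tilde\alpha+1$ take $O(\log n+H_B/n)$ bits. So a block costs at most $(1+O(\beta))H_B+O(\beta^2n)$ bits. With a sign bit and the delta code, a leftover coordinate costs at most $\frac{1+\beta}2\log_2(1+x_i^2)+O(1/\beta)$ bits. By concavity of the logarithm, the total is at most
\[
(1+O(\beta))\frac d2\log_2\Bigl(1+\frac{1+\beta}{dv}\Bigr)+O(\beta^2d)+O(n/\beta).
\]
The factor $1+\beta$ inside the logarithm increases it by a factor of at most $1+\beta$. The assumption $1/v>\beta d$ gives $\frac d2\log_2(1+\frac1{dv})\ge\beta d/2$. This absorbs the term $O(\beta^2d)$ and shows that $d=O(m/\beta)$. Each block and each codeword take time $n^{O(1)}$, and there are at most $m$ codewords.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
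Let $\beta=c\eta/\log_2(1/\eta)$ for a small absolute constant $c>0$, so that $n\le\eta^{-O(1)}$.

If $1/v\le\beta d$, use Lemma~\ref{lem:alloc} with the coded round. By \eqref{eq:bits}, the code has at most $(1+O(\beta\log(1/\beta)))/(2v\ln2)+n^{O(1)}$ bits. The inequality $\ln(1+a)\ge a-a^2/2$ gives
\[
\frac d2\log_2\Bigl(1+\frac1{dv}\Bigr)\ge\frac{1-\beta/2}{2v\ln2},
\]
so the code fits in $m$ bits. As $R=O(m)$, the sketch runs in input-sparsity time. If $1/v>\beta d$, use Lemma~\ref{lem:dense}. Then $d=O_\eta(m)$, so all times and the length of $\mathcal T(q)=q$ are $O_\eta(m)$.

Finally, let $v=\eps^2/\min\{d,2\ln(2/\delta)\}$. If the minimum is $2\ln(2/\delta)$, accuracy follows from the subgaussian tail bound. If it is $d$, then $1/v>\beta d$, and Lemma~\ref{lem:dense} gives $\norm{\hat k-k}\le\eps\norm k$ with certainty.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
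We use only unit keys and queries, so the stored norm carries no information. All maps are assumed measurable. Increasing $\delta$ if necessary, we may take $\delta=e^{-\ell}$. Put
\[
D=\frac{d-2}2,\qquad a^2=\frac{\eps^2}{1-\eps^2},\qquad y_t=\sqrt{\frac{tD}{D+t}} .
\]
We have $s>0$ and $s+5\le\ell\le D$. For $0\le t\le\ell$,
\begin{equation}\label{eq:y}
y_t^2\le\ell,\qquad \frac{d}{dt}y_t^2\ge\frac14,\qquad
\Bigl(1-\frac{y_t^2}D\Bigr)^D=\Bigl(1+\frac tD\Bigr)^{-D}\ge e^{-t}.
\end{equation}

\paragraph{Step 1: Many good keys share a code.}
If $\eps^2D\ge1$, let $C_k=\{q\in S^{d-1}:|\ip qk|>\eps\}$. Otherwise let $C_k=S^{d-1}$. Draw $k$ uniformly from the sphere and $q$ uniformly from $C_k$. Fix all the randomness of the sketch so that it fails with probability at most $\delta$ on this distribution.

Call $k$ good if the sketch fails on at most a $2\delta$ fraction of $C_k$. By Markov's inequality, at least half of all keys are good. So there is a set $A$ of good keys with a common code and $\sigma(A)\ge2^{-m-1}$. For distinct $k,k'\in A$, let
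\[
X=\{q\in C_k\cap C_{k'}:|\ip q{k-k'}|>2\eps\}.
\]
Every query in $X$ is answered wrongly for $k$ or for $k'$. Hence $\sigma(X)\le4\delta\,\sigma(C_k)$.

\paragraph{Step 2: The diameter of $A$.}
Write $k=w\cos\theta+u\sin\theta$ and $k'=w\cos\theta-u\sin\theta$, with $u,w$ orthonormal and $0<\theta\le\pi/2$. Suppose that $a\sqrt D\cot\theta\le y_s$. We will contradict Step 1.

For a uniform $q$, write $(\ip qu,\ip qw)=(\varrho\cos\omega,\varrho\sin\omega)$. The angle $\omega$ is uniform and independent of $\varrho$, and $\Prob[\varrho^2>t]=(1-t)_+^D$. Note that $e^{-s}=e^7\ell^2\delta$.

\emph{Case $\eps^2D\ge1$.} The conditions $\ip qk>\eps$ and $\ip q{k'}<-\eps$ hold together exactly when $|\omega|<\theta$ and $\varrho\sin(\theta-|\omega|)>\eps$. This event has measure
\[
F(\theta)=\frac1\pi\int_0^\theta\Bigl(1-\frac{\eps^2}{\sin^2\varphi}\Bigr)_+^D\,d\varphi .
\]
By symmetry, $\sigma(X)\ge2F(\theta)$ and $\sigma(C_k)=2F(\pi/2)$. Substituting $y=a\sqrt D\cot\varphi$ gives
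\[
\frac{\sigma(X)}{\sigma(C_k)}\ge\frac{\int_{y_s}^\infty f(y)\,dy}{\int_0^\infty f(y)\,dy},
\qquad f(y)=\frac{(1-y^2/D)_+^D}{1+y^2/(a^2D)} .
\]
The denominator is at most $\int_0^\infty e^{-y^2}dy<1$. By \eqref{eq:y} and $a^2D\ge1$, we have $f\ge e^{-s-1}/(2\ell)$ on $[y_s,y_{s+1}]$, an interval of length at least $1/(8\sqrt\ell)$. The ratio is therefore at least $e^{-s-1}/(16\ell^{3/2})>4\delta$.

\emph{Case $\eps^2D<1$.} Now $X=\{\varrho^2\cos^2\omega>\eps^2/\sin^2\theta\}$, and $\eps^2/\sin^2\theta=\eps^2+\eps^2\cot^2\theta\le(1+y_s^2)/D$. Suppose $\varrho^2>y_{s+5}^2/D$ and $\sin^2\omega\le1/(4\ell)$. Then \eqref{eq:y} gives
\[
D\varrho^2\cos^2\omega>y_{s+5}^2-\tfrac14\ge y_s^2+1,
\]
so $q\in X$. Thus $\sigma(X)\ge e^{-s-5}/(\pi\sqrt\ell)>4\delta$.

Both cases contradict Step 1. So $A$ has angular diameter at most $2\theta_0$, where $\theta_0\in(0,\pi/2)$ is defined by $\cot^2\theta_0=y_s^2/(a^2D)=s/(a^2(D+s))$.

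\paragraph{Step 3: Volume.}
Fact~\ref{f:iso} gives $2^{-m-1}\le\frac12\sin^{d-1}\theta_0$, that is, $m\ge\frac{d-1}2\log_2(1+\cot^2\theta_0)$. Since $s/(D+s)\ge2s/(d+2s)$, this is the stated bound.

\paragraph{Step 4: Asymptotics.}
Let $p=\min\{1,2\ln(2/\delta)/d\}$. As $\max\{\eps,\delta,1/d\}\to0$, we have $\ell\to\infty$ and $2s/d=(1-o(1))p$. Since $\log(1+ct)\ge c\log(1+t)$ for $0\le c\le1$,
\[
m\ge(1-o(1))\frac d2\log_2\Bigl(1+\frac p{\eps^2(1+p)}\Bigr).
\]
If $p\le\eps$, then $1+p=1+o(1)$. If $p>\eps$, removing the factor $1+p\le2$ changes the logarithm by at most $1$, while $\log_2(1+p/\eps^2)\ge\log_2(1/\eps)\to\infty$. In both cases $m\ge(1-o(1))m^*$.

For the upper bound, $m^*\ge\frac12\log_2(1+\eps^{-2})\to\infty$ by Bernoulli's inequality. Apply Theorem~\ref{thm:code} with $\eta=(m^*)^{-1/(C+1)}$.
\end{proof}

\subsection{Space Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
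The dense regime stores $O(nd)+n^{O(1)}$ numbers, so only Definition~\ref{def:eqjl} needs to be changed.

\paragraph{Step 1: Cap the number of rounds.}
Let $\Lambda=\lceil L/\beta^2\rceil$, and omit all rounds with $j>\Lambda$ on both sides. If $t_i>\Lambda$, the key also stores the vector $\tilde x^{(i)}$ obtained by rounding the coordinates of $x^{(i)}$ randomly and independently to integers. If $s_i>\Lambda$, the query also keeps $q^{(i)}$.

When $u_i\le\Lambda$, the term of bucket $i$ in \eqref{eq:est} is unchanged. When $u_i>\Lambda$, replace it by $\ip{q^{(i)}}{\tilde x^{(i)}}$. Its error is $\norm{q^{(i)}}^2/4$-subgaussian, so the bound \eqref{eq:key} still applies.

In signed unary notation, $\tilde x^{(i)}$ takes at most $3L+\sqrt L\norm{x^{(i)}}\le(3\beta^2+\beta r)t_i$ bits, because $L\le\beta^2t_i$. As $r\le b$, the total is $O(\beta bR)$ bits. The extra time is $O(bR+R/\beta)$, and $\mathcal T(q)$ gains $O(R/\beta)$ entries. None of this affects the theorems.

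\paragraph{Step 2: A table of pointers.}
Call a set $A\subseteq\{1,\dots,J\}\times\{1,\dots,\Lambda\}$ \emph{admissible} if $A\subseteq\{(i,j):j\le t_i\}$ for some nonnegative integers with $\sum_it_i\le2R$. An admissible set of size $a$ is determined by the number of its elements in each bucket and by the gaps between consecutive values of $j$ in each bucket, starting from $0$. The gaps are $a$ positive integers with sum at most $2R$. So the number of admissible sets of size $a\le2R$ is at most
\[
\binom{J+a-1}a\binom{2R}a\le\Bigl(\frac{3eR}a\Bigr)^{2a}.
\]
Choose independent uniform functions $h_1,\dots,h_{12}$ from the pairs $(i,j)$ to $\{1,\dots,32R\}$. Call a nonempty set $A$ \emph{bad} if no $h_c$ takes any value exactly once on $A$. In that case $a\ge2$, and for every $c$ at least $a/2$ elements repeat an earlier value. For one $c$ this has probability at most $2^a(a/(32R))^{a/2}=(a/(8R))^{a/2}$. So some admissible set is bad with probability at most
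\[
\sum_{a=2}^{2R}\Bigl(\frac{3eR}a\Bigr)^{2a}\Bigl(\frac a{8R}\Bigr)^{6a}
\le\sum_{a=2}^{2R}200^{-a}\Bigl(\frac a{2R}\Bigr)^{4a}
\le R^{-8}\sum_{a\ge2}200^{-a}\Bigl(\frac a2\Bigr)^8<10^{-4}R^{-8}.
\]
Fix functions for which no admissible set is bad. They occupy $12J\Lambda=O(d/\beta^2)$ numbers.

\paragraph{Step 3: A pool of random numbers.}
Draw independent uniform elements $P_c[z]$ of $(\R/\Z)^{2nL}$ for $c\le12$ and $z\le32R$. They occupy $O(nRL)=O(n(R+d/\beta))$ numbers. Put
\[
S_{ij}=\sum_{c=1}^{12}P_c[h_c(i,j)],
\]
and obtain each entry of $G_{ij}$ from its own two coordinates of $S_{ij}$ by the Box--Muller formula. An entry is then computed in constant time.

Every nonempty admissible set contains a pair $(i,j)$ that uses a pool element used by no other pair of the set. The corresponding $S_{ij}$ is uniform and independent of the others. Subsets of admissible sets are admissible, so by induction the matrices indexed by an admissible set are independent standard Gaussian matrices. Given the permutation, the matrices used by a key form a fixed admissible set, and \eqref{eq:est} involves no others. The proof of Lemma~\ref{lem:alloc}(a) therefore applies unchanged.
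\end{proof}

\subsection{Key-Cache Distortion Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:cache}]
We use the softmax argument of \cite{qjl,kn}. Apply Theorem~\ref{thm:code} with $v=\eps^2d/(32\nu^4\ln(2N/\delta))$. For each $j$,
\[
\Prob\bigl[\,|\hat e(q,k_j)-\ip q{k_j}|>\eps\sqrt d/4\,\bigr]\le2\exp\Bigl(-\frac{\eps^2d}{32v\nu^4}\Bigr)=\frac\delta N .
\]
By a union bound, with probability at least $1-\delta$ every argument of the softmax moves by at most $\eps/4$. Then $e^{-\eps/2}\le\hat p_j/p_j\le e^{\eps/2}$ for all $j$, and $e^{\eps/2}-1\le\eps$ completes the error bound. The query sketch is computed once and reused for all $N$ keys, which gives the stated time.
\end{proof}

\end{document}
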